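# Sharp convergence rates for window-based and repeatedly dualized supersets in data-driven inference on nonlinearity measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed bounds on the nonlinearity measure of an unidentified polynomial system rest on supersets of its feasible coefficients, which are built by the S-procedure and dualization. We determine how fast such supersets can shrink with the number $S$ of samples. We assume $n\ge2$ states, $m\ge2$ monomials, bounded and persistently exciting regressors, and i.i.d. process noise whose density is bounded above and below on a known ball.

The window-based superset of Martin and Allgöwer was only known to end up in a ball that grows with the window length $L$. We show that it is consistent, with radius of exact order $S^{-2/((n+1)(L-1)+2)}$. Their semi-definite program, however, uses the windows only through one weighted sum. For regressors fixed in advance, the best sum is consistent if and only if the regressors of late windows can be balanced arbitrarily well by signs. No choice of windows and weights beats the order $S^{-(m+1)/((n+1)m+2)}$, and a periodic experiment attains it. With suitable weights, $O(\log\log S)$ alternations of the two operations reach $S^{-1/2}$, and no number of alternations does better. For a stable, controllable linear plant with state output on a box, the certified nonlinearity measure has the order of the radius of the final sum, once that radius is small.

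**Index Terms:** Data-driven system analysis, set-membership estimation, quadratic matrix inequalities, lower bounds.

## I. Introduction

A robust controller design needs a linear model and a bound on its error. The additive error nonlinearity measure (AE-NLM) provides both, as it is the smallest $\ell_2$-gain of the difference between the plant and a stable linear system. Martin and Allgöwer [1] bound it from noisy samples of a polynomial system $x^+=F^*z(x,u)$ with unknown $F^*$. They enclose the set $\Sigma$ of coefficients that explain the data by quadratic matrix inequalities (QMIs). A semi-definite program (SDP) then certifies a bound for the whole superset.

All three supersets in [1] come from two operations. The S-procedure adds QMIs with non-negative scalar weights, and dualization [3] turns a QMI in $F^T$ into an equivalent one in $F$. The cumulative superset $\Sigma_\text{c}$, which follows [2], gives all samples the same weight. The pointwise superset $\Sigma_\text{p}$ optimizes the weights. The window-based superset $\Sigma_\text{w}$ adds $L$ consecutive samples at a time and keeps every window. In each case the result is dualized, and the SDP applies the S-procedure a second time.

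The exact set $\Sigma$ is well understood. It converges to $F^*$ under tight noise bounds [4], [5], and rates are given in [6]–[8], essentially $1/S$ for uniform noise on a box. Much less is known about its supersets. Cumulative and pointwise descriptions are compared in [9], [10], enclosing ellipsoids are computed by sum-of-squares (SOS) optimization in [11], and [12] studies convergence for unbounded stochastic noise. Since a window does not bound pointwise bounded noise tightly, [1, Theorem 25] only places the limit of $\Sigma_\text{w}$ in a ball of radius $\epsilon(L-1)\sqrt{L_\text{pe}/\beta}$, where $\epsilon$ is the noise bound and $L_\text{pe},\beta$ measure the excitation. To our knowledge, no rate is available for $\Sigma_\text{w}$, nor for the combination of an S-procedure before and after dualization.

We determine how far these constructions can be improved. With $\kappa_L=1+(n+1)(L-1)/2$, the radii have the following orders under Assumptions 2 and 3.

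| Set | Radius | Scope |
|---|---|---|
| $\Sigma_\text{w}$ (Theorem 5) | $S^{-1/\kappa_L}$ | uniformly in $L\ge L_\text{pe}$ |
| Best sum of its dualized windows (Theorem 8) | $b+S^{-1/(2\kappa_L)}$ | fixed regressors whose windows all have imbalance $b$ |
| Best sum of arbitrary dualized windows (Theorem 9) | $S^{-(m+1)/((n+1)m+2)}$ | lower bound always, attained by a periodic experiment |
| Best result of repeated sums and dualizations (Theorem 12) | $S^{-1/2}$ | always |

The first row replaces the radius in [1, Theorem 25] by zero. The third applies to all three supersets of [1] and shows that the sample size must grow exponentially with the state dimension. The last shows that the same two operations can remove this dependence from the exponent, but cannot reach the order $1/S$ of $\Sigma$.

Section II introduces the setup. Sections III, IV, and V treat $\Sigma_\text{w}$, sums of windows, and repeated dualization, respectively. Section VI transfers the rates to the AE-NLM.

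## II. Problem formulation

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $e_k$ for the standard basis vectors. The dimensions $n_x$ and $n_z$ of [1] are called $n\ge2$ and $m\ge2$. We set $\nu=(n+1)/2$ and $\kappa_k=1+\nu(k-1)\ge k$.

Fix $\eta\in(0,1)$. A statement holds *with high confidence* if it has probability at least $1-\eta$. The positive constants $c$ and $C$ may change between lines. Unless stated otherwise, they depend only on $n$, $m$, $\eta$, and the constants in Assumptions 2 and 3. They never depend on $S$ or $L$.

### B. Supersets from the S-procedure and dualization

The data satisfy $x_i^+=F^*z_i+d_i$ for $i=1,\dots,S$. After scaling, $|d_i|\le1$ and $|z_i|\le1$. We describe all sets by the error $E=F-F^*$, so that the residual $x_i^+-Fz_i$ equals $d_i-Ez_i$. The *radius* $\operatorname{rad}$ of a set is the supremum of $\|E\|$ over it.

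The set $\Sigma$ is given by the sample QMIs

$$I-(d_i-Ez_i)(d_i-Ez_i)^T\succeq0,\qquad i=1,\dots,S.\tag{1}$$

An *ellipsoid* is a set $\{E:\|Q^{-1/2}(E-M)N^{-1/2}\|\le1\}$ with $Q,N\succ0$. It has a *row form* and a *column form*,

$$Q-(E-M)N^{-1}(E-M)^T\succeq0,\qquad N-(E-M)^TQ^{-1}(E-M)\succeq0,$$

and dualization passes from one to the other. Its diameter is $2\sqrt{\|Q\|\|N\|}$. Hence, if it contains $0$,

$$\sqrt{\|Q\|\|N\|}\le\operatorname{rad}\le2\sqrt{\|Q\|\|N\|}.\tag{2}$$

A *sum* of QMIs always means a non-zero combination of their coefficient matrices with non-negative weights. Below, $|d_i|<1$ almost surely, so all QMIs are strict at $E=0$. Completing the square then shows that a sum of row forms, or of column forms, again defines an ellipsoid.

For weights $\alpha_i\ge0$ with $\sum_i\alpha_i=1$, put

$$R=\sum_i\alpha_iz_iz_i^T,\qquad Y=\sum_i\alpha_id_iz_i^T,\qquad Q_0=I-\sum_i\alpha_id_id_i^T.$$

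If $R\succ0$, the corresponding sum of (1) is the row form

$$I-\sum_i\alpha_i(d_i-Ez_i)(d_i-Ez_i)^T=Q-(E-M)R(E-M)^T\tag{3}$$

with $M=YR^{-1}$ and $Q=Q_0+YR^{-1}Y^T$. We call this ellipsoid a *window*. Note that $R\preceq I$, and setting $E=M$ gives $Q\preceq I$. A *consecutive window* has weight $1/L$ on the samples $t,\dots,t+L-1$. The superset $\Sigma_\text{w}$ of [1, Proposition 20] is the intersection of all consecutive windows.

**Definition 1 (Levels).** Level 1 consists of all windows. Level $k+1$ consists of the ellipsoids given by a sum of column forms from level $k$, or by a sum of row forms from level $k$ and sample QMIs. The infimum of the radii at level $k$ is $r_k$. The infimum over sums of column forms of consecutive windows is $r_\text{w}$.

All weights may depend on the data, and each level contains the previous one. Enlarging an ellipsoid along the way does not help. Indeed, by the matrix S-lemma [2, Theorem 9], if one ellipsoid contains another, the coefficient matrix of either of its forms dominates a positive multiple of the corresponding matrix of the smaller one. A sum of enlarged ellipsoids therefore contains a sum of the original ones.

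### C. Problem formulation

The SDP in [1, Theorem 10] involves the superset only through a sum of its column forms. Moreover, $\Sigma_\text{c}$ is a window and $\Sigma_\text{p}$ contains one. Thus, with any superset from [1], the SDP works with a set of radius at least $r_2$. With $\Sigma_\text{w}$, the relevant quantity is $r_\text{w}$.

Our goal is to find the orders of $\operatorname{rad}\Sigma_\text{w}$, $r_\text{w}$, $r_2$, and $\inf_kr_k$ under the following assumptions.

**Assumption 2 (Noise).** The $d_i$ are i.i.d. on the unit ball, with a density between two positive constants. Each $d_i$ is independent of $(z_1,\dots,z_i,d_1,\dots,d_{i-1})$.

**Assumption 3 (Persistent excitation).** There are $\beta>0$ and $L_\text{pe}$ such that $\sum_{i=t}^{t+L_\text{pe}-1}z_iz_i^T\succeq\beta I$ for all $t$.

Regressors may depend on past noise, as they do along a trajectory with process noise. Measurement errors in the regressors are not covered. Throughout, $L_\text{pe}\le L\le S$. With $c_1=\beta/(2L_\text{pe})$, every consecutive window satisfies

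$$R\succeq c_1I,\qquad\operatorname{rad}\le r_0:=2/\sqrt{c_1},\tag{4}$$

where the second bound holds because $\|ER^{1/2}\|\le2$ on any window.

## III. Accuracy of the window-based superset

A window is nearly tight only if all its noise vectors are close to $\pm a$ for one unit vector $a$. We first estimate how often this happens. Let $g_i(a)=|a|^2-(a^Td_i)^2$.

Given a unit vector $a_0$, signs $\sigma_i$, and $\theta,\delta>0$, we call a window *aligned* if some unit vector $a$ with $|a-a_0|\le\theta$ satisfies $\sigma_ia^Td_i\ge1-\delta$ for all its samples.

**Lemma 4 (Probability of alignment).**

(i) For $k$ given samples, the probability that some unit vector $a$ satisfies $\sum_ig_i(a)\le k\delta$ is at most $(C\delta)^{\kappa_k}$, with $C$ independent of $k$.

(ii) Fix $a_0$ and $\theta$. Let $\delta\le1/2$, and let $\sigma_i$ be determined by $z_1,\dots,z_i$. Conditionally on the past, a consecutive window is aligned with probability at least $(c\delta)^{\kappa_L}$, where $c$ also depends on $\theta$. If $\delta=KS^{-1/\kappa_L}$ and $cK\ge2$, some consecutive window is aligned with probability at least $1-e^{-cK/2}$.

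*Proof.* (i) Some sample $j$ has $g_j(a)\le\delta$. Then $1-|d_j|^2\le\delta$, and $a'=\pm d_j/|d_j|$ satisfies $|a-a'|^2\le2\delta$ for one choice of sign. Since $\sqrt{g_i}$ is a seminorm bounded by $|\cdot|$, we have $g_i(a')\le2g_i(a)+4\delta$. Thus $\sum_ig_i(a')\le6k\delta$.

For a fixed unit vector $a'$,

$$\mathbb E\,e^{-g_i(a')/\delta}\le C\int_{-1}^1(1-t^2)^{\nu-1}e^{-(1-t^2)/\delta}\,dt\le C\delta^\nu.$$

Condition on $d_j$, apply Markov's inequality, and sum over $j$. The probability is at most $k\,C\delta\,e^{6k}(C\delta^\nu)^{k-1}$, and $\kappa_k\ge k$ gives the claim.

(ii) With probability at least $c\delta$, the first sample has $|d_t|\ge1-\delta$ and $a=\sigma_td_t/|d_t|$ lies within $\theta$ of $a_0$. Each later sample satisfies $\sigma_ia^Td_i\ge1-\delta$ with conditional probability at least $c\delta^\nu$. This proves the first claim. The second follows because there are at least $S/(2L)$ disjoint windows and $(cK)^{\kappa_L}\ge cKL$. ∎

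**Theorem 5 (Exact rate of $\Sigma_\text{w}$).** Under Assumptions 2 and 3, with high confidence,

$$cS^{-1/\kappa_L}\le\operatorname{rad}\Sigma_\text{w}\le CS^{-1/\kappa_L}.$$

Hence, $\Sigma_\text{w}$ shrinks to the true coefficients almost surely for every fixed $L$. If $L$ varies with $S$, the radius tends to zero in probability if and only if $L=o(\log S)$.

*Proof.* By (3), $E$ lies in a consecutive window exactly if

$$\frac1L\sum_i\big(a^T(d_i-Ez_i)\big)^2\le1\quad\text{for all unit vectors }a.\tag{5}$$

By Lemma 4(i) and a union bound, with high confidence all consecutive windows satisfy

$$\lambda_{\min}(Q_0)\ge\delta_0:=cS^{-1/\kappa_L}.\tag{6}$$

The root mean square of $a^Td_i$ over each window is then at most $1-\delta_0/2$. So every $E$ with $\|E\|\le\delta_0/2$ satisfies (5), which proves the lower bound.

For the upper bound, let $\delta=KS^{-1/\kappa_L}$. If $\delta>1/2$, then (4) suffices. Otherwise, take finite $\theta$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^m$, with $\theta=c_1/6$. For each pair $(a_0,v)$ of net points, choose signs with $\sigma_iv^Tz_i=-|v^Tz_i|$. For a large constant $K$, Lemma 4(ii) provides an aligned window for every pair, with high confidence.

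Given $E\ne0$, choose $(a_0,v)$ within $\theta$ of its leading singular vectors. The vector $a$ of the aligned window then satisfies $|E^Ta-\|E\|v|\le3\theta\|E\|$. Moreover, $\frac1L\sum_i|v^Tz_i|\ge v^TRv\ge c_1$. Therefore

$$\frac1L\sum_i\sigma_ia^T(d_i-Ez_i)\ge1-\delta+\frac{c_1}{2}\|E\|.$$

This contradicts (5) if $\|E\|>2\delta/c_1$.

The last two claims follow because $\Sigma_\text{w}$ decreases with $S$ for fixed $L$, and because the constants do not depend on $L$. ∎

Falsifying coefficients by noise near the boundary is the classical argument of [4], [5]. Here the noise fills only a small part of the assumed set, but its few contact points suffice. For consistency alone, the density can be dropped, since the proof only needs every neighbourhood of a boundary point to have positive probability. The logarithmic threshold is of the kind known from the Erdős–Rényi law for moving averages [13].

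## IV. Accuracy of sums of dualized windows

We now pass from the intersection of the windows to the sum that enters the SDP. A small sum requires one window of a special kind.

**Lemma 6 (Necessary condition for a small sum).** If a sum of column forms of windows has radius $r$, then one of these windows and some unit vector $a$ satisfy

$$a^TQa\le27mr^2,\qquad a^TQ_0a\le27mr^2\lambda_{\min}(R).$$

*Proof.* Let the sum have weights $\tau_j$ and matrices $\bar Q,\bar N$. Comparing quadratic terms gives $\bar Q^{-1}=\sum_j\tau_jQ_j^{-1}$. Evaluating at $E=0$ gives $\bar N\succeq\sum_j\tau_jW_j$, where the Woodbury identity yields, for each window,

$$W=R^{-1}-M^TQ^{-1}M=(R+Y^TQ_0^{-1}Y)^{-1}.$$

By (2),

$$r^2\ge\frac nm\frac{\operatorname{tr}\bar N}{\operatorname{tr}\bar Q^{-1}}\ge\frac nm\min_j\frac{\operatorname{tr}W_j}{\operatorname{tr}Q_j^{-1}}\ge\frac1m\min_j\|W_j\|\lambda_{\min}(Q_j).$$

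Hence one window satisfies

$$\lambda_{\min}(Q)\le mr^2\lambda_{\min}(R+Y^TQ_0^{-1}Y).\tag{7}$$

Let $a$ be a unit eigenvector for the smallest eigenvalue $q_0$ of $Q_0$. All other eigenvalues are at least $1/2$, because $I-Q_0\succeq0$ has trace at most one. Put $y=Y^Ta$ and $q=a^TQa=q_0+y^TR^{-1}y$. The Cauchy–Schwarz inequality gives $Y^TY\preceq R$ and $yy^T\preceq(q-q_0)R$. Thus

$$R+Y^TQ_0^{-1}Y\preceq3R+yy^T/q_0\preceq3(q/q_0)R.$$

As $m\ge2$, the middle matrix can also be tested on a unit vector orthogonal to $y$. With (7), we obtain

$$\lambda_{\min}(Q)\le3mr^2\min\{1,(q/q_0)\lambda_{\min}(R)\}.$$

It remains to show $q\le9\lambda_{\min}(Q)$. Let $a'$ be a unit eigenvector for $\lambda_{\min}(Q)$ with $a^Ta'\ge0$. Then

$$\lambda_{\min}(Q)\ge a'^TQ_0a'\ge\tfrac12\big(1-(a^Ta')^2\big)\ge\tfrac14|a-a'|^2.$$

Since $Q\preceq I$, it follows that $\sqrt q\le\sqrt{\lambda_{\min}(Q)}+|a-a'|\le3\sqrt{\lambda_{\min}(Q)}$. ∎

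Conversely, dualization can merge ellipsoids that are each thin in only one output direction.

**Lemma 7 (Sufficient condition for a small sum).** Let $a_1,\dots,a_n$ be unit vectors with $|a_k-e_k|\le1/(2\sqrt n)$.

(i) If $n$ ellipsoids from Definition 1 satisfy $a_k^TQ_ka_k\|N_k\|\le h^2$, then a sum of their column forms has radius at most $4\sqrt n\,h$.

(ii) Let a window satisfy $R\succeq cI$. Suppose that $|\sum_i\alpha_i\sigma_iz_i|\le b$ and $\sigma_ia_k^Td_i\ge1-\delta$ for all its samples, with signs $\sigma_i$ and $\delta\le1$. Then it meets the condition in (i) with $h=C(b+\sqrt\delta)$.

*Proof.* (i) Rescale each pair $(Q_k,N_k)$ so that $\|N_k\|=1$, and add the column forms with unit weights. Since $Q_k^{-1}\succeq a_ka_k^T/h^2$ and $\sum_ka_ka_k^T\succeq I/4$, the sum has $\|\bar Q\|\le4h^2$. Evaluating it at its centre gives $\bar N\preceq\sum_kN_k\preceq nI$. Now apply (2).

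(ii) We have $a_k^TQ_0a_k\le2\delta$, $|Y^Ta_k|\le b+\delta$, and $N=R^{-1}$. ∎

Define the *imbalance* of the consecutive window starting at $t$ by

$$b_t=\min_{\sigma_i=\pm1}\frac1L\Big|\sum_{i=t}^{t+L-1}\sigma_iz_i\Big|.$$

**Theorem 8 (Sums of consecutive windows).** Under Assumptions 2 and 3, with high confidence,

$$r_\text{w}\ge c\big(\min_tb_t+S^{-1/(2\kappa_L)}\big).$$

If the regressors are fixed in advance, then also, with high confidence,

$$r_\text{w}\le C\big(\max_tb_t+S^{-1/(2\kappa_L)}\big).$$

For such regressors and fixed $L$, almost surely $r_\text{w}\to0$ if and only if $\liminf_{t\to\infty}b_t=0$.

*Proof.* Take a consecutive window and a unit vector $a$, and let $\sigma_i$ be the sign of $a^Td_i$. Since $|\sigma_i-a^Td_i|\le g_i(a)$ and $R,Q\preceq I$,

$$b_t\le|Y^Ta|+a^TQ_0a\le2\sqrt{a^TQa}.\tag{8}$$

The lower bound follows from Lemma 6, (6), and (8).

For the upper bound, let $\delta=KS^{-1/\kappa_L}$, where again (4) covers $\delta>1/2$. Split the samples into disjoint windows and give each the signs attaining its imbalance. These signs are known in advance. Apply Lemma 4(ii) with $a_0=e_1,\dots,e_n$ and $\theta=1/(2\sqrt n)$, and then Lemma 7.

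If $\liminf b_t=0$, choose infinitely many disjoint windows with $b_t\to0$. For each $\delta$ and $e_k$, infinitely many of them are almost surely aligned, so Lemma 7 gives $r_\text{w}\to0$.

Conversely, if $r_\text{w}\to0$, Lemma 6 gives windows with $\lambda_{\min}(Q)\to0$. Their starting times tend to infinity, since each single window has $Q\succ0$. By (8), their imbalances tend to zero. ∎

For example, let the regressors cycle through a basis of $\mathbb R^m$. A window is balanced exactly if it contains every basis vector an even number of times. Thus $r_\text{w}\to0$ if and only if $L$ is a multiple of $2m$, although $\Sigma_\text{w}$ is consistent for every $L\ge m$.

In general, any vectors of length at most one in $\mathbb R^m$ have a signed sum of length at most $\sqrt m$ [14]. For regressors fixed in advance, the limit of $r_\text{w}$ is therefore $O(1/L)$. Longer windows lower this bound, but slow the convergence.

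One may hope to gain more by sorting the samples into windows and optimizing their weights. The next result gives the limit of every such refinement.

**Theorem 9 (Sums of arbitrary windows).** Under Assumptions 2 and 3, with high confidence,

$$r_2\ge cS^{-(m+1)/((n+1)m+2)}.$$

If the regressors cycle through $m+1$ vectors, any $m$ of which are linearly independent, the reverse inequality holds with high confidence, with a constant that also depends on these vectors.

*Proof.* Every ellipsoid of level 2 is a sum of column forms of windows, since a sum of row forms is itself a window. Suppose it has radius at most $r$, with $\gamma:=27mr^2\le1/2$. Take the window and the vector $a$ from Lemma 6, and put $\lambda=\lambda_{\min}(R)\le1$.

We claim that $J=\{i:g_i(a)\le10\gamma\}$ has at least $m+1$ elements. Since $\sum_i\alpha_ig_i(a)\le\gamma\lambda$, the samples outside $J$ have total weight at most $\lambda/10$. Hence

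$$\sum_{i\in J}\alpha_iz_iz_i^T\succeq0.9\lambda I,$$

and $J$ has at least $m$ elements.

If it has exactly $m$, some $v$ solves $v^Tz_i=a^Td_i$ for all $i\in J$, and $0.9\lambda|v|^2\le1$. Inserting $E=av^T$ in (3) gives

$$a^TQa\ge1-\sum_{i\notin J}\alpha_i(a^Td_i-v^Tz_i)^2\ge1-\frac\lambda5(1+|v|^2)>\frac12.$$

This contradicts $a^TQa\le\gamma$ and proves the claim.

By Lemma 4(i), such $m+1$ samples exist with probability at most $S^{m+1}(Cr^2)^{\kappa_{m+1}}$. As $2\kappa_{m+1}=(n+1)m+2$, the lower bound follows.

For the upper bound, call the vectors $\zeta_0,\dots,\zeta_m$. They satisfy a relation $\sum_l\alpha_l\sigma_l\zeta_l=0$ with signs $\sigma_l$ and positive weights adding up to one. Let $\delta=KS^{-(m+1)/\kappa_{m+1}}$. By (4), we may take $S$ large. Then $\delta$ is small and $S\delta^\nu\le1$, because $\nu>1$.

For each $k$, choose at least $c\delta^{1-\nu}$ unit vectors $a$ within $1/(2\sqrt n)$ of $e_k$ whose caps $\{d:|d|\le1,\ a^Td\ge1-\delta\}$ are disjoint. Call a cap *complete* if, for every $l$, it contains $\sigma_ld_i$ for some sample with $z_i=\zeta_l$. Each cap is complete with probability at least $(cS\delta^\nu)^{m+1}$.

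For independent balls thrown into disjoint bins, increasing events of different bins are negatively associated [15]. The probability that no cap is complete is therefore at most

$$\exp\big(-c\,\delta^{1-\nu}(S\delta^\nu)^{m+1}\big)=\exp(-cK^{\kappa_{m+1}}).$$

For large $K$, we thus have a complete cap for every $k$, with high confidence. Its $m+1$ samples with weights $\alpha_l$ form a window, and Lemma 7 with $b=0$ gives $r_2\le C\sqrt\delta$. ∎

## V. Repeated dualization

The exponent in Theorem 9 is close to $1/(n+1)$ because the noise vectors in a window must be almost parallel. At higher levels, a coarse bound on $E$ can compensate for the angles between them. This improves the bound, and the step can be repeated. The first ingredient is a rule for adding scalar inequalities.

**Lemma 10 (Row and column rule).** Let $a\ne0$, and let $\varphi_1,\dots,\varphi_p$ be quadratic polynomials. If each inequality $\varphi_l(E^Ta)\ge0$ holds on some ellipsoid of level $k$, then $\sum_l\varphi_l(E^Ta)\ge0$ holds on some ellipsoid of level $k+1$. The same is true with $Ev$, $v\ne0$, in place of $E^Ta$.

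*Proof.* As $E$ ranges over the $l$-th ellipsoid, $w=E^Ta$ ranges over all solutions of

$$f_l(w):=a^TQ_la-(w-M_l^Ta)^TN_l^{-1}(w-M_l^Ta)\ge0.$$

This inequality is strictly feasible, so the scalar S-lemma gives $\tau_l\ge0$ with $\varphi_l\ge\tau_lf_l$ everywhere. The sum of the row forms with weights $\tau_l$ implies $\sum_l\tau_lf_l(E^Ta)\ge0$. If all $\tau_l$ vanish, any ellipsoid will do. For $Ev$, use the column forms. ∎

The second ingredient supplies the samples. Put $c_2=\frac12\sqrt{\beta/L_\text{pe}}$ and $s_0=r_0^2+2r_0\ge1$.

**Lemma 11 (Samples near the boundary).** There is a constant $K\ge1$ such that the following holds with high confidence. For every $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\delta:=K\theta^{-n}/S\le s_0\theta$, and every unit vector $a$, the convex hull of

$$\{\sigma z_i:\ \sigma=\pm1,\ |\sigma d_i-a|\le\theta,\ 1-|d_i|^2\le\delta\}\tag{9}$$

contains the ball of radius $c_2$ around zero.

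*Proof.* Fix $a$ in a $\theta/2$-net and $v$ in a $c_2$-net of the respective unit spheres. By Assumption 3, each block of $L_\text{pe}$ samples has a first index with $\sigma v^Tz_i\ge2c_2$ for some sign $\sigma$. Index and sign are determined before $d_i$ is drawn.

With conditional probability at least $c\delta\theta^{n-1}$, this sample satisfies $|\sigma d_i-a|\le\theta/2$ and $1-|d_i|^2\le\delta$. So all blocks fail with probability at most $e^{-cK/\theta}$. The union bound over the nets and over $\theta$ is $\sum_\theta C\theta^{-n}e^{-cK/\theta}$, which is below $\eta$ for large $K$.

On the complementary event, the support function of (9) is at least $c_2$ in every unit direction, for every unit vector $a$. ∎

**Theorem 12 (Limit of the S-procedure and dualization).** Under Assumptions 2 and 3, with high confidence, for all $k\ge1$ and $j\ge0$,

$$r_k\ge cS^{-1/2},\qquad r_{2j+3}\le CS^{-\frac12\left(1-\left(\frac n{n+1}\right)^j\right)},$$

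where $c$ and $C$ do not depend on $k$ or $j$. In particular, $r_{2j+3}$ has exact order $S^{-1/2}$ once $j\ge(n+1)\ln\ln S$.

*Proof. Lower bound.* Read all QMIs for complex $E$, with conjugate transposes. The row form and the column form still describe the same set. By induction, every complex solution of (1) therefore lies in the complex version of every ellipsoid of every level.

Let $t^2=\min_i(1-|d_i|^2)$, and let $E_1$ be real with $\|E_1\|=1$. The two matrices $E=\pm\sqrt{-1}\,tE_1$ solve (1), since

$$|d_i-Ez_i|^2=|d_i|^2+t^2|E_1z_i|^2\le1.$$

A complex ellipsoid also has diameter $2\sqrt{\|Q\|\|N\|}$, so (2) gives $r_k\ge t$. Finally, $\Pr(t^2\le\delta)\le CS\delta$.

*Upper bound.* Say that a pair $(a,v)$ has *bound* $(\rho,s)$ at level $k$ if, on some ellipsoid of that level,

$$\xi^2/\rho-2\xi\le s,\qquad\xi=a^TEv.$$

Increasing $\rho$ or $s$ weakens a bound. Multiplying $a$ or $v$ by a positive factor multiplies the bound by that factor. Moreover, $(\sum_l\xi_l)^2/\sum_l\rho_l\le\sum_l\xi_l^2/\rho_l$. By Lemma 10, pairs with a common $a$, or with a common $v$, can thus be added in their other argument at the cost of one level, and their bounds add up.

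Two kinds of bounds are available at level 1. First, give sample $i$ weight one, add total weight $1/S$ on the first $L_\text{pe}$ samples, and normalize. This window implies $|d_i-Ez_i|^2\le1+1/S$. Since $(d_i^TEz_i)^2\le|Ez_i|^2$, the pair $(\sigma d_i,\sigma z_i)$ has bound $(1,\,1-|d_i|^2+1/S)$ for either sign. Second, with $\rho=2/c_2$, all pairs of unit vectors have bound $(\rho,s_0)$ by (4).

Now suppose that all pairs of unit vectors have bound $(\rho,s)$ at level $k$. Take $\theta\le c_2/2$ as in Lemma 11, a unit vector $a$, and a non-zero element $\sigma z_i$ of (9). Splitting $a=\sigma d_i+(a-\sigma d_i)$ shows that $(a,\sigma z_i)$ has bound

$$(1+\theta\rho,\ \delta+1/S+\theta s)$$

at level $k+1$. Every unit vector $v$ is a non-negative combination of such elements with total weight at most $1/c_2$. Since $(1+\theta\rho)/c_2\le\rho$, all pairs of unit vectors have bound

$$\big(\rho,\ (\delta+1/S+\theta s)/c_2\big)\tag{10}$$

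at level $k+2$.

Let $s_*=K(6/c_2)^{n+1}/S$. For $s_*\le s\le s_0$, choose a dyadic $\theta$ between $(K/(Ss))^{1/(n+1)}$ and twice this value. Then $\theta\le c_2/3$ and $1/S\le\delta\le\theta s$. Hence (10) allows us to replace $s$ by $s_*^{1/(n+1)}s^{n/(n+1)}$. After $j$ steps, we reach level $2j+1$ with

$$s\le CS^{-1+(n/(n+1))^j}.$$

If $s_0<s_*$, this holds from the start.

Finally, fix $a=e_k$ and add the inequalities for $v=\pm e_1,\dots,\pm e_m$ by Lemma 10. The linear terms cancel, so $|E^Te_k|^2\le m\rho s$ on an ellipsoid of level $2j+2$. This ellipsoid has $e_k^TQe_k\|N\|\le m\rho s$, and Lemma 7(i) completes the proof. ∎

That multipliers may fail to distinguish real from complex uncertainty is classical in structured singular value analysis [16]. Here this effect costs exactly a square root, as the next remark shows.

**Remark 13 (The exact set).** Let $E\in\Sigma$, and choose unit vectors with $E^Ta=-\|E\|v$. For large $S$, Lemma 11 with $c_2/4<\theta\le c_2/2$ gives a sample with $d_i^TEz_i\le-c_2\|E\|/2$. For this sample, (1) implies $-2d_i^TEz_i\le\delta$. Hence $\operatorname{rad}\Sigma\le C/S$.

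Since $\Sigma$ contains the ball of radius $\min_i(1-|d_i|)$, this order is exact, in line with [6], [7]. A bounding box of $\Sigma$ follows from $2nm$ second-order cone programs, and a norm ball around that box is a single QMI of radius $O(1/S)$. The barrier of Theorem 12 is thus due to the two operations and not to the QMI format.

## VI. Consequences for the inference on the AE-NLM

Consider the operation set $[-1,1]^{n+n_u}$, described by one polynomial $p_l=(\cdot)^2-1$ for each coordinate of $(x,u)$, and the output $y=x$. Let $\mathcal C_j(F)\succeq0$ be the column forms of finitely many ellipsoids that contain $F^*$ in their interior.

By [1, Lemma 9], $\Phi$ bounds the AE-NLM if

$$\begin{aligned}\psi={}&V(x,x_\Psi)-V(Fz,A_\Psi x_\Psi+B_\Psi u)+\Phi|u|^2-\Phi^{-1}|x-C_\Psi x_\Psi-D_\Psi u|^2\\&-\sum_j\tau_jz^T\mathcal C_j(F)z+\sum_lp_lt_l\end{aligned}$$

is SOS for a positive definite quadratic form $V$, a stable linear model $(A_\Psi,B_\Psi,C_\Psi,D_\Psi)$, scalars $\tau_j\ge0$, and SOS polynomials $t_l$. The SDP in [1, Theorem 10] is the convex formulation of this condition.

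Let $\hat\Phi$ be the infimum of all such $\Phi$, and let $r$ be the infimum of the radii of sums of the $\mathcal C_j$. We undo the scaling of Section II, which changes radii by a constant factor. To isolate the error caused by the data, we take a plant whose true AE-NLM is zero.

**Proposition 14 (Certified nonlinearity of a linear plant).** Let $z$ consist of distinct non-constant monomials that include $x$ and $u$. Let $F^*z=Ax+Bu$ with $A$ Schur and $(A,B)$ controllable. Then

$$\hat\Phi\ge c\min\{1,r\},\qquad\text{and}\qquad\hat\Phi\le Cr\ \text{ if }r\le c,$$

where the constants depend only on $A$, $B$, and $z$.

*Proof. Lower bound.* By controllability and the linear independence of the monomials, there are finitely many finite input sequences whose trajectories from zero stay in the interior of the box and whose regressors span $\mathbb R^m$. If $\|F-F^*\|\le c$, the corresponding trajectories $x_F$ also stay in the box.

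Let such an $F$ satisfy $\sum_j\tau_j\mathcal C_j(F)\succeq0$. Summing $\psi\ge0$ along the trajectories shows that $x_F$ and $x_{F^*}$ are both within $C\Phi$ of the output of the linear model. Hence $|x_F(t)-x_{F^*}(t)|\le C\Phi$. Since $z$ is Lipschitz on the box, the two state equations give

$$|(F-F^*)z(x_{F^*}(t),u(t))|\le C\Phi.$$

Therefore $\|F-F^*\|\le C\Phi$. By convexity, $F$ can be chosen at distance $\min\{c,r\}$ from $F^*$.

*Upper bound.* Put $w=(F-F^*)z$ and choose a sum of radius at most $2r$. By the matrix S-lemma, its weights can be scaled so that $-\sum_j\tau_jz^T\mathcal C_jz$ equals $|w|^2-4r^2|z|^2$ plus an SOS polynomial. For a monomial $\xi_1\cdots\xi_k$ in the coordinates of $(x,u)$,

$$(\xi_1\cdots\xi_k)^2-\xi_1^2=\sum_{l=2}^k(\xi_l^2-1)(\xi_1\cdots\xi_{l-1})^2.$$

Up to an added SOS polynomial, the last two terms of $\psi$ can therefore be made any positive multiple of

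$$|w|^2-4mr^2(|x|^2+|u|^2).\tag{11}$$

Take the linear model $(A,B,I,0)$. Choose a Euclidean-type norm $|\cdot|_X$ and $c_0$ with $|Av+v'|_X^2\le|v|_X^2-|v|^2+c_0|v'|^2$ for all $v,v'$. Choose $\gamma\in(0,\frac12]$ with $4\gamma c_0\|B\|^2\le1$, and set

$$V=\Phi^{-1}|x-x_\Psi|_X^2+\gamma\Phi|x|_X^2.$$

For $\Phi\le1$, the first four terms of $\psi$ form a quadratic form in $(x,x_\Psi,u,w)$ that is at least

$$\gamma\Phi(|x|^2+|u|^2)-2c_0|w|^2/\Phi.$$

Adding $2c_0/\Phi$ times (11) makes it positive semi-definite for $\Phi^2=8mc_0r^2/\gamma$. ∎

For such a plant, Theorems 8, 9, and 12 give the order of the certified AE-NLM itself. As an illustration, take the dimensions $n=2$, $m=6$, and $L=10$ used in [1, Section VI-C], with the noise of Assumption 2. The set $\Sigma_\text{w}$ shrinks like $S^{-2/29}$, but the bound certified from it decays no faster than $S^{-1/29}$. Optimal windows yield at best $S^{-7/20}$, and repeated dualization yields $S^{-1/2}$.

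## VII. Conclusions

Under our noise and excitation assumptions, the window-based superset is consistent for every fixed window length. For regressors fixed in advance, whether the sum used by the SDP inherits this property is a question of vector balancing. One S-procedure on each side of a dualization allows at best the exponent $(m+1)/((n+1)m+2)$, and unlimited alternation allows exactly $1/2$.

The upper bounds in Theorems 9 and 12 show that suitable weights exist, but we give no algorithm for finding them. We also leave open whether $\log\log S$ levels are necessary for general regressors, and how the rates transfer to plants with a non-zero nonlinearity measure.
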